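# Counting Singular Values under Polyhedral Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seeger and Sossa proved that $(2^m-1)(2^n-1)$ is the largest number of singular values of an $m\times n$ matrix relative to two nonnegative orthants. We find the exact maximum for all pairs of polyhedral cones that meet two conditions: a cone of smaller lineality has a non-obtuse pointed part, and each cone has a point that projects into the relative interior of every face. This covers partial nonnegativity, monotonicity constraints, and nonnegative Principal Component Analysis. The extremal matrices are built from totally positive ones. For arbitrary polyhedral cones, we remove the factor 2 from all but at most two terms of the Seeger–Sossa facial bound. The resulting bound is attained by every pair of half-spaces.

*Keywords:* Polyhedral cone, cone-constrained singular value, complementarity problem, total positivity.

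*Mathematics Subject Classification:* 15A18, 15B48, 52B05, 90C33.

## 1. Introduction

If both signs are counted, a real $m\times n$ matrix has at most $2\min\{m,n\}$ singular values. Conic constraints on the singular vectors can raise this number enormously. Let $P\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^n$ be nonzero closed convex cones with duals $P^*$ and $Q^*$. Following Seeger and Sossa [9], we call $(u,v,\sigma)$ a *singular triplet* of $A$ relative to $(P,Q)$ if $u,v$ are unit vectors and
$$P\ni u\perp (Av-\sigma u)\in P^*,\qquad Q\ni v\perp (A^\top u-\sigma v)\in Q^*. \tag{1}$$
The vectors in parentheses are the *residuals*. The numbers $\sigma$ that occur form the set $\Sigma(A,P,Q)$ of critical values of $\langle u,Av\rangle$ over the unit vectors of $P$ and $Q$. Our subject is
$$\mathfrak s(P,Q)=\sup_A\ \operatorname{card}[\Sigma(A,P,Q)].$$

The closest earlier results known to us are both in [9]. The proof of Theorem 2.2 there gives, for polyhedral cones,
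$$\mathfrak s(P,Q)\le 2\sum_{F,G}\min\{\dim F,\dim G\}, \tag{2}$$
where $F$ and $G$ run over the faces of $P$ and $Q$. Sharpness is left open. Theorem 3.5 there gives
$$\mathfrak s(\mathbb R^m_+,\mathbb R^n_+)=(2^m-1)(2^n-1). \tag{3}$$
The theory is developed further in [8, 10, 11], and algorithms are studied by Barbarino, Gillis and Sossa [1]. Nishijima [5] proves that $\mathfrak s(P,Q)$ is finite for cones definable in a common o-minimal structure, but does not determine its value. We sharpen (2) and extend (3) to a much larger class of cones.

### 1.1. The main result

From now on the cones are polyhedral. Replacing the ambient spaces by the spans of the cones does not change $\mathfrak s(P,Q)$, and the case of two subspaces is classical. **We therefore assume throughout that $P$ and $Q$ are solid and that $(P,Q)\ne(\mathbb R^m,\mathbb R^n)$.**

Let $L_P=P\cap(-P)$ and $L_Q=Q\cap(-Q)$ be the lineality spaces. They are the smallest faces of the two cones. Put
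$$a=\dim L_P,\qquad b=\dim L_Q,$$
and let $f$ and $g$ be the numbers of the remaining faces of $P$ and $Q$. Since $\Sigma(A,P,Q)=\Sigma(A^\top,Q,P)$, we may label the cones so that $a\le b$.

The *pointed part* of $P$ is $P\cap L_P^\perp$. A cone is *non-obtuse* if any two of its elements have a nonnegative inner product. We write $\operatorname{ri}F$ for the relative interior of a face $F$ and $\pi_F$ for the orthogonal projector onto $\operatorname{span}F$.

**Definition 1.1.** A *center* of $P$ is a vector $c$ such that $\pi_Fc\in\operatorname{ri}F$ for every face $F$ of $P$.

This is a conic version of a polytope having an equilibrium on every face, cf. Domokos et al. [3]. A positive vector is a center of the orthant. A nonzero vector of the cone on its axis is a center of a right cone over a regular polygon.

**Theorem 1.2.** *Let $a\le b$, put $\nu=\min\{a+1,b,m\}$, and define*
$$\Gamma=(a+1)fg+\nu(f+1)+a(g+2). \tag{4}$$

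(a) *If the pointed part of $P$ is non-obtuse, then $\mathfrak s(P,Q)\le\Gamma$.*

(b) *If $P$ and $Q$ have centers, then $\operatorname{card}[\Sigma(A,P,Q)]\ge\Gamma$ for all $A$ in a nonempty open set. Hence $\mathfrak s(P,Q)=\Gamma$ if the hypothesis of* (a) *also holds.*

(c) *If $P$ and $Q$ are both non-obtuse, then $\Gamma=fg$, and $\mathfrak s(P,Q)=fg$ if and only if both cones have centers.*

Formula (3) is the instance $a=b=0$, $f=2^m-1$, $g=2^n-1$. Section 4 shows that $\mathfrak s(P,Q)=\Gamma$ whenever each cone has linearly independent facet normals and no obtuse dihedral angle. We do not determine $\mathfrak s(P,Q)$ for all polyhedral pairs. Proposition 2.5 and Example 3.5 show that the hypotheses of (a) and (b) cannot be dropped.

The proof of (3) in [9] uses two observations. A non-obtuse cone has no two orthogonal interior vectors, and a suitable positive rank-one matrix is extremal. The first idea also underlies the count of Pareto eigenvalues of symmetric matrices in [7]. We start from both, but lineality creates two difficulties. A pair of faces may produce many values, so rank one is not enough. It may also produce both $\sigma$ and $-\sigma$ in degenerate situations. These cannot simply be perturbed away, because $\Sigma$ is not lower semicontinuous [9, Proposition 2.3].

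## 2. General theory for polyhedral cones

A singular triplet *sits on* the pair of faces $(F,G)$ if $u\in\operatorname{ri}F$ and $v\in\operatorname{ri}G$. An element of $P^*$ orthogonal to a point of $\operatorname{ri}F$ is orthogonal to all of $F$. Hence (1) implies
$$\pi_FAv=\sigma u,\qquad \pi_GA^\top u=\sigma v. \tag{5}$$
These are the classical singular value equations of the map
$$A_{F,G}:\operatorname{span}G\to\operatorname{span}F,\qquad y\mapsto\pi_FAy.$$

### 2.1. An improved facial bound

We say that $(F,G)$ *carries* $s\ge0$ if (5) holds for some unit vectors $u\in\operatorname{ri}F$, $v\in\operatorname{ri}G$ and some $\sigma\in\{s,-s\}$. The residuals need not belong to the dual cones.

Let $N(F,G)$ be the number of values carried by $(F,G)$. For the single pair $(L_P,L_Q)$, we count each $s>0$ with its multiplicity as a singular value of $A_{L_P,L_Q}$. We also need the sets
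$$\begin{aligned}
E_P&=\{s>0:\ Av=su,\ \pi_{L_Q}A^\top u=sv\ \text{ for some unit } u\in P,\ v\in L_Q\},\\
E_Q&=\{s>0:\ \pi_{L_P}Av=su,\ A^\top u=sv\ \text{ for some unit } u\in L_P,\ v\in Q\}.
\end{aligned}$$
They consist of singular values of $A_{P,L_Q}$ and $A_{L_P,Q}$, respectively. Thus
$$|E_P|\le\min\{m,b\},\qquad |E_Q|\le\min\{a,n\}. \tag{6}$$

**Lemma 2.1.** *For every $A$,*
$$\operatorname{card}[\Sigma(A,P,Q)]\le\sum_{F,G}N(F,G)+|E_P|+|E_Q|. \tag{7}$$

**Proof.** We show that each $s\ge0$ contributes at least $\operatorname{card}[\Sigma(A,P,Q)\cap\{s,-s\}]$ to the right-hand side. This is clear unless $s>0$ and there are triplets $(u,v,s)$ and $(u',v',-s)$ sitting on the same pair $(F,G)$. In that case we must find a second contribution.

The linear space
$$W=\{(x,y)\in\operatorname{span}F\times\operatorname{span}G:\ \pi_FAy=sx,\ \pi_GA^\top x=sy\}$$
contains $(u,v)$ and $(u',-v')$. Its dimension is the multiplicity of $s$ for $A_{F,G}$. Its elements satisfy $s\|x\|^2=\langle x,Ay\rangle=s\|y\|^2$.

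Suppose that $\dim W\ge2$. If $(F,G)=(L_P,L_Q)$, then $s$ is counted at least twice by convention. Otherwise $F\times G$ is not a subspace, so it does not contain the negative of its relative interior point $(u,v)$. A path in $W\setminus\{0\}$ from $(u,v)$ to $-(u,v)$ therefore meets the relative boundary of $F\times G$ at some $(x,y)$. Since $\|x\|=\|y\|\neq0$, a second pair of faces carries $s$.

Suppose that $\dim W=1$. Then $(u',v')$ equals $(u,-v)$ or $(-u,v)$. In the first case $\pm v\in Q$, so $G=L_Q$. Moreover $\pm(Av-su)\in P^*$. As $P$ is solid, $Av=su$, and hence $s\in E_P$. In the second case $s\in E_Q$ by symmetry. $\square$

Let $\omega(F)$ be the largest size of an orthonormal family in $\operatorname{ri}F$. Thus $\omega(F)\le\dim F$, with equality for subspaces.

**Theorem 2.2.** *We have*
$$\mathfrak s(P,Q)\le\sum_{F,G}\min\{\omega(F),\omega(G)\}+\min\{m,b\}+\min\{a,n\}.$$
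*In particular,*
$$\mathfrak s(P,Q)\le\sum_{F,G}\min\{\dim F,\dim G\}+\min\{m,b\}+\min\{a,n\}. \tag{8}$$

**Proof.** In (5), $u$ is an eigenvector of $A_{F,G}A_{F,G}^\top$ for the eigenvalue $\sigma^2$. Distinct carried values therefore have orthogonal vectors $u$, and likewise orthogonal vectors $v$. This gives
$$N(F,G)\le\min\{\omega(F),\omega(G)\}. \tag{9}$$
Inequality (9) also holds for $(L_P,L_Q)$. There the positive values contribute the rank of $A_{L_P,L_Q}$, and $0$ is carried only if this rank is below $\min\{a,b\}$. Now combine (6), (7) and (9). $\square$

The last two terms of (8) are the summands indexed by $(P,L_Q)$ and $(L_P,Q)$. So the factor 2 in (2) survives for these two pairs only. Remark 3.4 shows that (8) is attained for every size $m\times n$.

### 2.2. Regular triplets

For lower bounds it is convenient to count triplets first and separate their values afterwards.

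**Definition 2.3.** A singular triplet $(u,v,\sigma)$ sitting on $(F,G)$ is *regular* if $|\sigma|$ is a simple positive singular value of $A_{F,G}$ and
$$\langle Av-\sigma u,x\rangle>0\ \ \forall x\in P\setminus F,\qquad \langle A^\top u-\sigma v,y\rangle>0\ \ \forall y\in Q\setminus G. \tag{10}$$

**Lemma 2.4.** *If $A$ has $k$ distinct regular triplets, then every neighborhood of $A$ contains a nonempty open set of matrices with at least $k$ singular values relative to $(P,Q)$.*

**Proof.** By simplicity, the solution of (5) given by a regular triplet continues smoothly when $A$ is perturbed. Its vectors stay in $\operatorname{ri}F$ and $\operatorname{ri}G$, and its residuals stay orthogonal to $F$ and $G$. Condition (10) persists, since it needs to be checked only on finitely many generators. So each regular triplet continues as a regular triplet. The derivative of its value in a direction $M$ is $\langle u,Mv\rangle$.

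Distinct regular triplets have distinct matrices $uv^\top$. Otherwise they would be of the form $(u,v,\sigma)$ and $(-u,-v,\sigma)$. Both would then sit on $(L_P,L_Q)$ and have opposite residuals. This contradicts (10), because $P\ne L_P$ or $Q\neq L_Q$.

We can thus choose $M$ so that the $k$ derivatives are distinct. For small $t>0$, the $k$ values are distinct at $A+tM$, and they remain so near that matrix. $\square$

### 2.3. The dimension factor for pointed cones

For pointed cones, the last two terms of (8) vanish. In view of (3), one might hope to replace $\min\{\dim F,\dim G\}$ by a constant as well. This is impossible.

**Proposition 2.5.** *For all $d\ge1$ and $r\ge3$, there is a pointed solid polyhedral cone $P\subseteq\mathbb R^{3d}$ with $(2r+2)^d$ faces such that*
$$\mathfrak s(P,P)\ \ge\ d(2r+1)^{2d}\ \ge\ \frac23\Big(\frac{2r+1}{2r+2}\Big)^{2d}\sum_{F,G}\min\{\dim F,\dim G\}.$$

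**Proof.** Let $\Delta\subseteq\mathbb R^2$ be a regular $r$-gon centered at the origin. It has $2r+1$ nonempty faces $\varphi$, including $\Delta$ itself. The centroid $z_\varphi$ of $\varphi$ satisfies
$$\langle z_\varphi,z_\varphi-z\rangle\ge0\quad\forall z\in\Delta,\qquad\text{with equality exactly for } z\in\varphi. \tag{11}$$
Take an invertible $d\times d$ matrix $H$ with positive entries. For $\varepsilon>0$, put
$$P=\{(y,x_1,\dots,x_d)\in\mathbb R^d\times(\mathbb R^2)^d:\ Hy\ge0,\ x_i\in\varepsilon(Hy)_i\Delta\ \ \forall i\},$$
and let $A=\operatorname{Diag}(1,2,\dots,d,0,\dots,0)$. The cone $P$ is linearly isomorphic to a product of $d$ cones over $\Delta$. It has $(2r+2)^d$ faces, of mean dimension $3d/2$. This proves the second inequality.

Consider the $(2r+1)^d$ faces $F$ obtained by replacing the $i$-th copy of $\Delta$ with a nonempty face $\varphi_i$, for each $i$. The span of $F$ is the orthogonal sum of a subspace of $\operatorname{Ker}A$ and the range of the linear map
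$$T_F\,y=\big(y,\ \varepsilon(Hy)_1z_{\varphi_1},\dots,\varepsilon(Hy)_dz_{\varphi_d}\big).$$
For two such faces, $\pi_FA\pi_G$ therefore tends to $A$ as $\varepsilon\to0$, and it has rank at most $d$. For small $\varepsilon$, it has $d$ simple positive singular values. The corresponding vectors $u,v$ lie in the ranges of $T_F,T_G$. They can be chosen so that both tend to the $k$-th coordinate vector, for $k=1,\dots,d$.

Thus $u=T_Fy$ with $Hy>0$, so $u\in\operatorname{ri}F$. Let $u'\in P$ have components $y'$ and $\varepsilon(Hy')_iz_i'$, where $z_i'\in\Delta$. The residual $Av-\sigma u$ is orthogonal to $T_Fy'$, so
$$\langle Av-\sigma u,u'\rangle=\langle Av-\sigma u,u'-T_Fy'\rangle=\sigma\varepsilon^2\sum_{i=1}^d(Hy)_i(Hy')_i\langle z_{\varphi_i},z_{\varphi_i}-z_i'\rangle.$$
By (11), this is nonnegative and vanishes only for $u'\in F$. The other residual is treated in the same way. For small $\varepsilon$ we obtain $d(2r+1)^{2d}$ regular triplets, and Lemma 2.4 applies. $\square$

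Letting $r\to\infty$ shows that, for $m=n=3d$, the right-hand side of (8) cannot be multiplied by a constant below $2/3$, even for pointed cones.

## 3. The exact count

### 3.1. The upper bound

In this subsection the pointed part $K=P\cap L_P^\perp$ is non-obtuse. Since $P=L_P+K$, we have $K\subseteq P^*$. For every face $F$,
$$\langle z,u\rangle>0\qquad\text{if } 0\ne z\in K\cap F\ \text{ and }\ u\in\operatorname{ri}F. \tag{12}$$
Indeed, $u-\varepsilon z\in P$ for small $\varepsilon>0$, so $\langle z,u\rangle\ge\varepsilon\|z\|^2$.

We use a classical consequence of the Perron–Frobenius theorem. If a Gram matrix with nonpositive off-diagonal entries is split into irreducible diagonal blocks, then the kernel of each singular block is spanned by a single positive vector. A zero block of order one counts as irreducible.

**Lemma 3.1.** *Every face $F$ of $P$ satisfies $\omega(F)\le a+1$.*

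**Proof.** We may assume that $F\ne L_P$. Let $u_1,\dots,u_k\in\operatorname{ri}F$ be orthonormal. Write $u_i=x_i+y_i$ with $x_i\in L_P$ and $0\neq y_i\in K\cap F$. By (12),
$$\langle x_i,x_j\rangle=-\langle y_i,y_j\rangle=-\langle y_i,u_j\rangle<0\qquad(i\ne j).$$
The Gram matrix of the $x_i$ is irreducible, so its rank is at least $k-1$. Hence $k-1\le a$. $\square$

The vectors behind $E_P$ may lie on the boundary of $P$, and $|E_P|$ can exceed $a+1$. The next lemma shows that any excess is offset by pairs of faces that carry nothing.

**Lemma 3.2.** *For every $A$,*
$$|E_P|+\sum_{F\ne L_P}N(F,L_Q)\le\nu(f+1). \tag{13}$$

**Proof.** By (9) and Lemma 3.1, each of the $f$ summands is at most $\nu$. If $|E_P|\le a+1$, then $|E_P|\le\nu$ by (6), and we are done. So let $|E_P|=a+k$ with $k\ge2$. By (6) again, $\nu=a+1$.

For each $s_i\in E_P$, take a vector $u_i\in P$ as in the definition of $E_P$. The symmetric matrix $C=A\pi_{L_Q}A^\top$ satisfies $Cu_i=s_i^2u_i$, so the $u_i$ are orthonormal. Write $u_i=x_i+y_i$ with $x_i\in L_P$ and $y_i\in K$. The Gram matrix of the $x_i$ has off-diagonal entries $-\langle y_i,y_j\rangle\le0$ and nullity at least $k$. It therefore has at least $k$ singular irreducible blocks. These give disjoint nonempty index sets $I_1,\dots,I_k$ and coefficients $\lambda_i>0$ such that
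$$z_t=\sum_{i\in I_t}\lambda_iu_i\in K\qquad(t=1,\dots,k).$$
The vectors $z_t$ are nonzero and mutually orthogonal.

Let $F_t$ be the smallest face of $P$ containing $z_1,\dots,z_t$. For $t<k$, the set $P\cap z_{t+1}^\perp$ is a face, because $z_{t+1}\in P^*$. It contains $F_t$ but not $z_{t+1}$. Hence
$$L_P\subsetneq F_1\subsetneq F_2\subsetneq\dots\subsetneq F_k.$$

We claim that $N(F_t,L_Q)=0$ for $t\ge2$. Suppose that this pair carries $s$, with vector $u\in\operatorname{ri}F_t$. Then $\pi_{F_t}Cu=s^2u$. Being a face, $F_t$ contains $u_i$ for all $i\in I_1\cup I_2$. For these indices,
$$s^2\langle u,u_i\rangle=\langle Cu,u_i\rangle=s_i^2\langle u,u_i\rangle.$$
So $u$ is orthogonal to all but at most one of these $u_i$. It follows that $u\perp z_1$ or $u\perp z_2$, contrary to (12). This proves the claim.

The left-hand side of (13) is thus at most
$$(\nu+k-1)+\nu\,(f-k+1)\le\nu(f+1).\qquad\square$$

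**Proof of Theorem 1.2 (a).** We split the right-hand side of (7) into three parts.

- The pairs with $F\ne L_P$ and $G\ne L_Q$ contribute at most $(a+1)fg$, by (9) and Lemma 3.1.
- The pairs with $F\ne L_P$ and $G=L_Q$, together with $E_P$, contribute at most $\nu(f+1)$, by Lemma 3.2.
- The $g+1$ pairs with $F=L_P$, together with $E_Q$, contribute at most $a(g+2)$, by (9) and (6).

The total is $\Gamma$. $\square$

### 3.2. Extremal matrices

No angle condition is needed in this subsection. We first show that a center provides strict inequalities of the type (10).

**Lemma 3.3.** *If $c$ is a center of $P$ and $F$ is a face, then $\langle c-\pi_Fc,x\rangle>0$ for all $x\in P\setminus F$.*

**Proof.** The polyhedral cone $(I-\pi_F)(P)$ is pointed, and $x\in P$ is mapped to $0$ only if $x\in F$. Its extreme rays are the images of the faces $F'\supset F$ with $\dim F'=\dim F+1$. Since $\pi_{F'}c\in\operatorname{ri}F'$, the ray coming from $F'$ is generated by $w=\pi_{F'}c-\pi_Fc\ne0$. We have $\langle c-\pi_Fc,w\rangle=\|w\|^2>0$. The conclusion follows because $c-\pi_Fc\perp F$. $\square$

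A matrix is *strictly totally positive* if all its minors are positive. Such matrices exist in every size, for instance $[1/(i+j)]$. For a nonzero vector $z$, let $S^-(z)$ be the number of sign changes after the zero entries are deleted. Let $S^+(z)$ be the largest number of sign changes obtainable by assigning signs to the zero entries. We use the following variation diminishing theorem [6, Theorem 3.3].

> **(VD)** Let $B$ be strictly totally positive and $Bz\ne0$. Then $S^+(Bz)\le S^-(z)$. If equality holds and the last entry of $Bz$ is nonzero, then this entry has the sign of the last nonzero entry of $z$.

Using such inequalities to control the signs of eigenvectors goes back to Gantmacher and Krein [4].

**Proof of Theorem 1.2 (b).** Let $c$ and $c'$ be centers of $P$ and $Q$. Every face is invariant under translation by the lineality space, so we may take $c\perp L_P$ and $c'\perp L_Q$. Let $U$ be the $m\times(a+1)$ matrix whose columns are an orthonormal basis of $L_P$ followed by $c$. Define $V$ in the same way from $L_Q$ and $c'$. Choose a strictly totally positive matrix $B$ of size $(a+1)\times(b+1)$ and put
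$$A=UBV^\top. \tag{14}$$
By Lemma 2.4, it suffices to find $\Gamma$ regular triplets of $A$.

*Step 1: ranks.* The matrix $\pi_FU$ is obtained from $U$ by replacing $c$ with $\pi_Fc$. This vector is orthogonal to $L_P$ and vanishes exactly when $F=L_P$. Hence
$$D_F:=U^\top\pi_FU=\operatorname{Diag}(1,\dots,1,\|\pi_Fc\|^2),$$
and $D'_G:=V^\top\pi_GV$ has the analogous form. Put $a_F=a$ if $F=L_P$ and $a_F=a+1$ otherwise, and define $b_G$ similarly. The rank of $A_{F,G}$ equals that of the leading $a_F\times b_G$ submatrix of $B$, which is $\min\{a_F,b_G\}$.

*Step 2: signs.* Let the unit vectors $u\in\operatorname{span}F$ and $v\in\operatorname{span}G$ solve (5) with $\sigma>0$. Put $x=BV^\top v$ and $y=B^\top U^\top u$. Then
$$Av=Ux,\quad A^\top u=Vy,\quad \sigma u=\pi_FUx,\quad \sigma v=\pi_GVy. \tag{15}$$
In particular, $x$ and $y$ are nonzero, $\sigma x=BD'_Gy$, and $\sigma y=B^\top D_Fx$. Applying (VD) to $B$ and $B^\top$ gives
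$$S^+(x)\le S^-(D'_Gy)\le S^-(y)\le S^+(y)\le S^-(D_Fx)\le S^-(x)\le S^+(x).$$
So equality holds throughout.

Let $\xi$ and $\eta$ be the last entries of $x$ and $y$. A nonzero vector whose last entry vanishes has $S^+>S^-$, so $\xi$ and $\eta$ are nonzero. The last nonzero entry of $D'_Gy$ has the sign of $\eta$, since otherwise $S^-(D'_Gy)<S^-(y)$. The equality case of (VD) now yields $\xi\eta>0$.

*Step 3: regularity.* The number $\xi$ depends linearly on $v$ and is nonzero for every right-singular vector of $A_{F,G}$ associated with $\sigma$. Hence $\sigma$ is simple. Replacing $(u,v)$ by $(-u,-v)$ if necessary, we may assume that $\xi,\eta>0$. By (15),
$$\sigma u\in L_P+\xi\,\pi_Fc\subseteq\operatorname{ri}F,\qquad Av-\sigma u=\xi\,(c-\pi_Fc).$$
Likewise $\sigma v\in\operatorname{ri}G$ and $A^\top u-\sigma v=\eta\,(c'-\pi_Gc')$. By Lemma 3.3, $(u,v,\sigma)$ is a regular triplet. Thus $\min\{a_F,b_G\}$ regular triplets with positive values sit on each pair $(F,G)$.

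*Step 4: negative values.* If one of these triplets sits on $(P,L_Q)$, its first residual is zero. Then $(u,-v,-\sigma)$ has the same two residuals and is also regular. Similarly, each triplet on $(L_P,Q)$ yields a regular triplet $(-u,v,-\sigma)$. These two pairs of faces are distinct. The total number of triplets found is
$$\sum_{F,G}\min\{a_F,b_G\}+\min\{a_P,b\}+\min\{a,b_Q\}. \tag{16}$$
Since $a\le b$, the sum equals $(a+1)fg+\nu f+a(g+1)$. The other two terms equal $\nu$ and $a$. Therefore (16) equals $\Gamma$. $\square$

**Remark 3.4.** Let $P$ and $Q$ be half-spaces. Their inner normals are centers, and $a_F=\dim F$, $b_G=\dim G$ for all faces. So (16) coincides with the right-hand side of (8), and (8) is an equality.

### 3.3. Necessity of centers

**Proof of Theorem 1.2 (c).** Non-obtuse cones are pointed. Hence $a=b=\nu=0$ and $\Gamma=fg$. The "if" part follows from (a) and (b).

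Conversely, let $A$ have $fg$ singular values. If $(u,v,\sigma)$ and $(u',v',\sigma')$ sit on the same pair of faces, then (5) gives
$$(\sigma-\sigma')\big(\langle u,u'\rangle+\langle v,v'\rangle\big)=0.$$
Both inner products are positive by (12), so $\sigma=\sigma'$, as in [9, Proposition 2.6]. Consequently, a triplet sits on every pair of nonzero faces, and different pairs give different values.

We show that $P$ has a center; the argument for $Q$ is symmetric. A ray has a center, so assume that $m\ge2$. Fix a unit vector $v$ on an extreme ray of $Q$ and put $c=Av$. For each nonzero face $F$ of $P$, we have
$$\pi_Fc=\sigma_Fu_F,\qquad u_F\in\operatorname{ri}F,\qquad \|u_F\|=1,\qquad c-\pi_Fc\in P^*.$$
The numbers $\sigma_F$ are distinct, so $c=\sigma_Pu_P$ is nonzero.

Take a nonzero proper face $F$. Since $u_P$ is an interior point of $P$, the vector $w=c-\pi_Fc\in P^*$ is nonzero. From $0<\|w\|^2=\sigma_P\langle w,u_P\rangle$ we get $\sigma_P>0$. Now (12) gives $\sigma_F=\sigma_P\langle u_F,u_P\rangle>0$ for every nonzero face $F$. Hence $c$ is a center. $\square$

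**Example 3.5.** Let $P$ be generated by $(2,1,5)$, $(4,1,5)$, $(-2,-1,5)$ and $(-4,-1,5)$. This cone is non-obtuse. The first two vectors generate a face whose span contains $(1,0,0)$, so a center $c$ would need $c_1>0$. The opposite face requires $c_1<0$. Thus $P$ has no center, and $\mathfrak s(P,Q)<fg$ for every non-obtuse $Q$.

## 4. Applications

### 4.1. Sign and order constraints

**Corollary 4.1.** *Let $P=\{u\in\mathbb R^m:Zu\ge0\}$ and $Q=\{v\in\mathbb R^n:Z'v\ge0\}$, where $Z$ has $p$ rows, $Z'$ has $q$ rows, and $p+q\ge1$. Suppose that the rows of each matrix are linearly independent and have pairwise nonpositive inner products. Label the cones so that $a=m-p\le b=n-q$. Then*
$$\mathfrak s(P,Q)=(a+1)(2^p-1)(2^q-1)+2^p\min\{a+1,b,m\}+a(2^q+1).$$

**Proof.** Here $f=2^p-1$ and $g=2^q-1$. It suffices to show that a cone of this type has a center and a non-obtuse pointed part. This is trivial if $p=0$.

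Otherwise $R=ZZ^\top$ is positive definite with nonpositive off-diagonal entries. So $R$ and all its principal submatrices have nonnegative inverses. The pointed part of $P$ is generated by the columns of $Z^\top R^{-1}$. Their Gram matrix is $R^{-1}\ge0$, so it is non-obtuse.

Put $c=Z^\top R^{-1}\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Let $F$ be the face on which the constraints indexed by $J$ are active, and let $Z_J$ consist of the corresponding rows. Then $\pi_Fc=c-Z_J^\top R_{J,J}^{-1}\mathbf 1$. For $i\notin J$,
$$(Z\pi_Fc)_i=1-R_{i,J}R_{J,J}^{-1}\mathbf 1\ge1.$$
Thus $\pi_Fc\in\operatorname{ri}F$, and Theorem 1.2 applies. $\square$

The corollary covers the cones $\mathbb R^a\times\mathbb R^p_+$ and the monotone cone $\mathcal M_n=\{v:v_1\le\dots\le v_n\}$. Table 1 lists some cases.

| $P$ | $Q$ | Range | $\mathfrak s(P,Q)$ |
|---|---|---|---|
| $\mathbb R^a\times\mathbb R^p_+$ | $\mathbb R^a\times\mathbb R^q_+$ | $a\ge0$, $p,q\ge1$ | $(2^p-1)(2^q-1)+a(2^{p+q}+2)$ |
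| half-space of $\mathbb R^n$ | half-space of $\mathbb R^n$ | $n\ge1$ | $6n-5$ |
| $\mathcal M_m$ | $\mathcal M_n$ | $m,n\ge2$ | $2^{m+n-1}-2^{m-1}-2^{n-1}+3$ |

Table 1: Exact maxima given by Corollary 4.1.

**Example 4.2.** For $P=Q=\mathbb R\times\mathbb R^2_+$, the bound (2) is $52$, whereas the true maximum is $27$. It is attained by matrices arbitrarily close to
$$\begin{bmatrix}2&1&1\\1&1&1\\1&1&1\end{bmatrix},$$
which is (14) with $B=\begin{bmatrix}2&1\\1&1\end{bmatrix}$ and $c=c'=(0,1,1)$.

### 4.2. Constrained Principal Component Analysis

In cone-constrained PCA with $m$ data points in $\mathbb R^n$, only the loading vector $v$ is constrained; see [2] and [9, Section 4.2]. The critical values form the set $\Sigma(A,\mathbb R^m,Q)$. Suppose that $k$ loadings are free and the others are nonnegative. After transposition, Corollary 4.1 gives
$$\mathfrak s(\mathbb R^m,\mathbb R^k\times\mathbb R^{n-k}_+)=(k+1)2^{n-k}+2k\qquad(0\le k<\min\{m,n\}).$$
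In particular, the maximal number of critical values in nonnegative PCA is exactly $2^n$, for every sample size $m\ge1$. For $m\ge n$, the bound (2) gives $n2^n$. For monotone loadings, the same corollary yields
$$\mathfrak s(\mathbb R^m,\mathcal M_n)=2^n+2\qquad(m,n\ge2).$$
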